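# When Can a Change of Scale Reverse the Tail Order on Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-valued security games prefer one bounded random loss over another if its moments are eventually smaller. Moments depend on the scale on which damage is recorded, and we ask when an increasing change of scale can turn such a preference into its opposite. For Denjoy–Carleman classes with a regular weight, the threshold is quasianalyticity. No rescaling from a quasianalytic class reverses any preference. Every other such class contains a diffeomorphism that reverses the comparison of all moments of two losses, which can be chosen discrete or with smooth densities. We also bound the moment gap that a non-flat rescaling can overturn. For doubling weights, the bound is sharp up to the constant in the exponent; in the Gevrey class of order $s>1$, it is $\exp(-ck^{1/s})$ for the normalized $k$-th moments. As a consequence, if a zero-sum game has an equilibrium both before and after a quasianalytic rescaling, then the two equilibria produce the same distribution of the underlying loss.

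## 1 Introduction

The damage caused by a security incident rarely comes with a canonical scale. One analyst records it in money, a second subtracts a deductible, and a third works with orders of magnitude. All three agree on which of two incidents is worse. They would therefore hope that a decision rule does not give them opposite advice.

The comparison of expected losses fails this test, as the theory of risk aversion shows. A rule that looks only at the largest damages has a better chance, because near the largest damage a smooth change of scale is almost linear. This work determines how far that intuition is correct.

### 1.1 Related Work

Rass, König and Schauer [1, 2] rank loss distributions by eventual dominance of their moment sequences. In [1], they use this *tail order* in matrix games for the defense against advanced persistent threats. Their workflow assigns numbers to qualitative ratings and converts different kinds of loss to a common scale, so a choice of scale enters every application.

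The closest earlier work is by Bürgin, Epperlein and Wirth [3]. They prove that the tail order is antisymmetric on bounded positive losses, that it is not total even for smooth densities, and that equilibria need not exist. They also show that dominance of the distribution functions near the upper end implies a preference, but is not necessary for it. The correction [4] restores totality by restricting to piecewise polynomial densities. Changes of scale appear in [3, Remark 12] as a way to produce further totally ordered families.

The counterexamples in [3] are assembled from blocks that accumulate at the top of the support, some with many vanishing moments. We borrow this layout. Those examples concern one fixed scale, whereas we need opposite signs on two scales at once. We are not aware of earlier results on this kind of reversal.

Several of our tools have classical origins. Positivity of coefficients of large powers is obtained by the saddle-point method in [6, 7], and Lemma 10 is a local version of that argument. Lemma 9 is in the spirit of the Ahlfors–Heins theorem [8]. Treating quasianalyticity through holomorphic approximation goes back to Bernstein and to Beurling [9]. Tails of the Denjoy–Carleman series measure flatness in the work of Bang [10].

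### 1.2 Our Contribution

The question of this work is the following:

> **How regular must a change of scale be, so that it can never turn the better of two losses into the worse one?**

We measure regularity by the classes $C^\ell$ of Section 2.2, whose weights $\ell_m$ are nondecreasing and have bounded ratios $\ell_{m+1}/\ell_m$. The losses are arbitrary random variables with compact range in $(0,\infty)$.

1. The class $C^\ell$ is free of reversals if and only if it is quasianalytic (Theorem 5). In particular, no strictly increasing real-analytic map reverses a preference.
2. In the other classes, a rescaling that is not flat at the top loss can overturn only very small moment gaps (Theorem 3). The bound is explicit. For doubling weights, it is attained up to the constant in the exponent (Theorem 4).
3. The same threshold decides whether equilibria on two scales, when both exist, must produce the same loss distribution (Corollary 6).

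### 1.3 Organization of the paper

Section 2 fixes the terminology, and Section 3 states the results on reversals. Section 4 applies them to games, and Section 5 evaluates them for familiar classes. Section 6 discusses their scope, and Section 7 concludes. The two main proofs are in the appendices.

## 2 Preliminaries and Notation

The letters $c,C$ denote positive constants that may change between occurrences. We write $\|\mu\|$ for the total variation of a signed measure.

### 2.1 Losses and Rescalings

**Definition 1 (Tail order).** A *loss* is a random variable with values in a compact subset of $(0,\infty)$. We write $L_1\preceq L_2$ if $\mathbb E L_1^k\le \mathbb E L_2^k$ for all sufficiently large integers $k$. We write $L_1\prec L_2$ if, in addition, the two distributions differ.

The normalization $L\ge1$ of [1] can be reached by a change of unit, which does not affect $\preceq$. The relation is antisymmetric on distributions [3, Corollary 4].

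For $L_1\prec L_2$, the *top loss* $b$ is the largest point in the support of $\operatorname{law}(L_2)-\operatorname{law}(L_1)$. The *margin* of the preference is
$$M_k(L_1,L_2)=b^{-k}\big(\mathbb E L_2^k-\mathbb E L_1^k\big).$$

**Definition 2 (Reversal).** A *rescaling* is a continuous, strictly increasing map $\varphi:J\to(0,\infty)$ on an open interval $J\subset(0,\infty)$. It *reverses* two losses with compact ranges in $J$ if
$$L_1\prec L_2\qquad\text{and}\qquad\varphi(L_2)\prec\varphi(L_1).$$

### 2.2 Denjoy–Carleman Classes

A *(regular) weight* is a sequence $\ell=(\ell_m)_{m\ge1}$ with $1\le\ell_m\le\ell_{m+1}\le C\ell_m$. It is *doubling* if $\ell_{2m}\le C\ell_m$. A smooth function $f$ belongs to $C^\ell$ if every compact subinterval of its domain admits a constant $C$ such that
$$|f^{(m)}|\le (Cm\ell_m)^m\qquad(m\ge1).$$
These are the classes of [11, Section 8.4]. They are closed under differentiation. The weight $\ell_m=1$ gives the real-analytic functions. We put
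$$T_m=\sum_{p>m}\frac1{p\,\ell_p},\qquad \Omega(t)=\min_{m\ge0}\,(m+tT_m),$$
where $\Omega$ is used only if $T_0<\infty$. In that case, $\Omega(t)\to\infty$ and $\Omega(t)\le T_0t$.

A function is *flat* at a point if all its derivatives of positive order vanish there. The class is *quasianalytic* if a member defined on an interval can be flat at a point only by being constant. By the Denjoy–Carleman theorem [11, Theorem 1.3.8], this holds if and only if $T_0=\infty$.

## 3 Reversal of Preferences

The first result limits both the classes in which a reversal can occur and the margin that it can overturn.

**Theorem 3 (Margin bound).** *Let $\ell$ be a weight. Suppose that a rescaling $\varphi\in C^\ell$ reverses $L_1\prec L_2$ and is not flat at their top loss. Then $T_0<\infty$, and there is $c>0$ such that*
$$0\le M_k(L_1,L_2)\le k^2e^{-c\,\Omega(k)}\qquad\text{for all large }k.$$

A doubling weight grows at most polynomially, so that $\Omega(k)$ is at least a positive power of $k$ for large $k$. The factor $k^2$ can then be dropped. The second result gives the converse.

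**Theorem 4 (Existence of reversals).** *Let $\ell$ be a weight with $T_0<\infty$. There are a rescaling $\varphi\in C^\ell$ on $(\frac12,\infty)$, with $\frac12\le\varphi'\le\frac32$, and losses $L_1,L_2$ with values in $[1,3]$, such that*
$$\mathbb E L_1^k<\mathbb E L_2^k\quad\text{and}\quad \mathbb E\varphi(L_1)^k>\mathbb E\varphi(L_2)^k\qquad\text{for every integer }k\ge1 .$$
*The losses can be taken both discrete, or both with $C^\infty$ densities. If $\ell$ is doubling, then for all large $k$,*
$$M_k(L_1,L_2)\ge e^{-C\Omega(k)}\qquad\text{and}\qquad M_k(\varphi(L_2),\varphi(L_1))\ge e^{-C\Omega(k)}.$$

Since every $k\ge1$ is covered, this rescaling even reverses the classical moments order [5, Section 5.C]. Theorems 3 and 4 are proved in Appendices A and B. Together, they answer our question.

**Theorem 5 (Reversal Theorem).** *Let $\ell$ be a weight. No rescaling in $C^\ell$ reverses any pair of losses if and only if*
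$$\sum_{m\ge1}\frac1{m\,\ell_m}=\infty,$$
*that is, if and only if $C^\ell$ is quasianalytic.*

*Proof.* If the series diverges, a strictly increasing member of $C^\ell$ is nowhere flat. A reversal would then contradict Theorem 3. If the series converges, Theorem 4 provides a reversal. ∎

## 4 Games and Equilibria

Let $\mathbf A=(F_{ij})$ be a finite matrix of loss distributions. As in [1], mixed strategies $\mathbf p$ of the defender and $\mathbf q$ of the attacker produce the distribution $F(\mathbf p,\mathbf q)=\sum_{i,j}p_iq_jF_{ij}$. All probabilities are real. The pair $(\mathbf p,\mathbf q)$ is an *equilibrium* if
$$F(\mathbf p,\mathbf q')\preceq F(\mathbf p,\mathbf q)\preceq F(\mathbf p',\mathbf q)\qquad\text{for all }\mathbf p',\mathbf q'.$$
Write $\varphi(\mathbf A)$ for the game in which every loss is rescaled by $\varphi$. Equilibria need not exist [3, Theorem 23], so their existence is a hypothesis below.

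**Corollary 6.** *Let $C^\ell$ be quasianalytic, and let $\varphi\in C^\ell$ be a rescaling whose domain contains the supports of all $F_{ij}$. If $(\mathbf p,\mathbf q)$ is an equilibrium of $\mathbf A$ and $(\mathbf p',\mathbf q')$ is an equilibrium of $\varphi(\mathbf A)$, then*
$$F(\mathbf p,\mathbf q)=F(\mathbf p,\mathbf q')=F(\mathbf p',\mathbf q)=F(\mathbf p',\mathbf q').$$
*If $C^\ell$ is not quasianalytic, this fails for some $\varphi\in C^\ell$ and some $2\times1$ game.*

*Proof.* Let $\preceq_\varphi$ denote comparison after rescaling. Rescaling commutes with mixing, so
$$F(\mathbf p,\mathbf q')\preceq F(\mathbf p,\mathbf q)\preceq F(\mathbf p',\mathbf q),\qquad F(\mathbf p',\mathbf q)\preceq_\varphi F(\mathbf p',\mathbf q')\preceq_\varphi F(\mathbf p,\mathbf q').$$
Theorem 5 gives $F(\mathbf p,\mathbf q')=F(\mathbf p',\mathbf q)$. Antisymmetry gives the other equalities.

For the converse, let the two rows carry the losses of Theorem 4. The first row is the unique optimal defense in $\mathbf A$, and the second is the unique optimal defense in $\varphi(\mathbf A)$. ∎

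## 5 Example Application

Deductibles $x-c$, powers $x^\alpha$ with $\alpha>0$, and the logarithmic scale $\log(1+x)$ are analytic. Wherever they are positive, none of them reverses a preference. Table 1 shows what happens as regularity decreases. All its weights are doubling, so the margins are sharp up to the constant in the exponent.

**Table 1. Reversals by rescalings with positive derivative**

| Weight $\ell_m$ | Size of $T_m$ | Largest reversible margin |
|---|---|---|
| $1$ (analytic) | $\infty$ | no reversal |
| $\log^\beta(m+2)$, $0<\beta\le1$ | $\infty$ | no reversal |
| $\log^\beta(m+2)$, $\beta>1$ | $(\log m)^{1-\beta}$ | $\exp\big(-\Theta(k/\log^{\beta-1}k)\big)$ |
| $m^{s-1}$, $s>1$ (Gevrey) | $m^{1-s}$ | $\exp\big(-\Theta(k^{1/s})\big)$ |

## 6 Discussion

> **Are categorical risk assessments affected?**

No. Consider two different distributions with finitely many atoms, or with piecewise polynomial densities. The difference of their distribution functions has a constant sign just below the top loss. This sign determines the preference [3, Proposition 7] and survives every rescaling. A reversal thus needs distribution functions that cross infinitely often. In particular, the discrete losses in Theorem 4 have infinitely many atoms.

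> **Does the absence of a reversal mean that the preference persists?**

We do not claim this, since the tail order is partial. For $L_1\prec L_2$ and $\varphi$ in a quasianalytic class, Theorem 5 says that $\mathbb E\varphi(L_1)^k<\mathbb E\varphi(L_2)^k$ for infinitely many $k$. If the rescaled losses are comparable at all, they compare as before.

> **Does a typical smooth rescaling cause a reversal?**

In the sense of Baire category, it does not. Theorem 5 concerns whole classes, and we leave a description of the individual reversing maps open.

**Proposition 7.** *Let $I\subset(0,\infty)$ be a compact interval. In the space of all $\varphi\in C^\infty(I)$ with $\varphi>0$ and $\varphi'>0$, the maps that reverse no pair of losses on $I$ form a dense $G_\delta$ set.*

*Proof.* Let $\mathcal R_K$ consist of those $\varphi$ for which two losses on $I$ have the following properties:

- They differ by at least $1/K$ in some moment of order at most $K$.
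- They satisfy $\mathbb EL_1^k\le \mathbb EL_2^k$ and $\mathbb E\varphi(L_1)^k\ge\mathbb E\varphi(L_2)^k$ for all $k\ge K$.

The reversing maps are exactly $\bigcup_K\mathcal R_K$. Each $\mathcal R_K$ is closed, by weak compactness of the probability measures on $I$. By Theorem 5, the union contains no polynomial, and polynomials are dense. ∎

## 7 Conclusion

The tail order is defined through one numerical scale, but no quasianalytic change of that scale can contradict its verdicts. Among the classes $C^\ell$, this guarantee extends no further. For doubling weights and non-flat rescalings, the tail of the Denjoy–Carleman series determines how narrow a preference must be for a reversal to be possible.

## Appendix A: Proof of Theorem 3

We first pass from moments to Laplace transforms. We then build a test function that is a positive combination of exponentials on the new scale and, up to a negligible error, also on the old scale. Its integral would have to be both negligible and substantially positive. The construction succeeds wherever the decay rate of the Laplace transform varies slowly. A reversal therefore forces this rate to keep falling, and the total amount by which it can fall is finite.

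### A.1 Four Lemmas

**Lemma 8.** *Let $\psi$ be real-valued and in $C^\ell$ near $0$, with $\psi(0)=0$ and $\psi'(0)=1$. For every $\eta>0$, there are $\rho>0$ and real polynomials $\psi_m$ with $\psi_m(0)=0$ such that, for all large $m$,*
$$|\psi_m-\psi|\le e^{-m}\ \text{ on }[-\rho,\rho],\qquad |\psi_m'(z)-1|\le\eta\ \text{ for }|\operatorname{Re}z|\le\rho,\ |\operatorname{Im}z|\le\rho/\ell_m .$$

*Proof.* Fix a small interval $I=[-\delta,\delta]$ with $\delta\le1$. Jackson's theorem [12, Chapter 4] approximates a smooth $f$ on $I$ by a polynomial of degree at most $n$, for $n\ge2m$, within $(\pi\delta/n)^m\sup_I|f^{(m)}|$. Since $\psi'\in C^\ell$, we obtain real polynomials $Q_m$ of degree at most $Cm\ell_m$ with $|Q_m-\psi'|\le e^{-m}$ on $I$.

Bernstein's inequality for the growth of a polynomial off an interval gives
$$|P(z)|\le e^{C\deg P\,|\operatorname{Im}z|}\sup_I|P|\qquad(|\operatorname{Re}z|\le\delta/2).$$
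Hence there is $c>0$ such that $|Q_{j+1}(z)-Q_j(z)|\le2e^{-j/2}$ whenever $j<m$, $|\operatorname{Re}z|\le\delta/2$ and $|\operatorname{Im}z|\le c/\ell_m$.

Choose $j_0$ with $\sum_{j\ge j_0}2e^{-j/2}\le\eta/4$. Then $|Q_{j_0}(0)-1|\le\eta/4$. Choose $\rho\le\min(c,\delta/2)$ such that $|Q_{j_0}-1|\le\eta/2$ on the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\rho$. By telescoping, $\psi_m(z)=\int_0^zQ_m$ has the required properties. ∎

**Lemma 9.** *Let $\mu$ be a compactly supported signed measure with $\|\mu\|\le1$ and $\max\operatorname{supp}\mu=0$. Put $\Lambda(z)=\int e^{zy}d\mu(y)$. There is a smooth, convex, nonincreasing function $D\ge0$ on $(0,\infty)$, with $D(\infty)=0$ and $t|D'(t)|\le2D(t)$, such that*
$$\log|\Lambda(z)|\le-D(|z|)\operatorname{Re}z\qquad(\operatorname{Re}z>0).\tag{1}$$
*Moreover, the nonnegative function $W(x)=-x^{-1}\log|\Lambda(x)|-D(x)$ satisfies*
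$$\int_t^{3t}W(x)\,dx\le Ct^2|D'(t)|.\tag{2}$$

*Proof.* For $\operatorname{Re}z>0$, define
$$P(z,a)=\frac{1}{2\operatorname{Re}z\operatorname{Re}a}\log\left|\frac{z+\bar a}{z-a}\right|\quad\text{if }\operatorname{Re}a>0,\qquad P(z,a)=\frac1{|z-a|^{2}}\quad\text{if }\operatorname{Re}a=0 .$$
The identity $|z+\bar a|^2-|z-a|^2=4\operatorname{Re}z\operatorname{Re}a$ and the inequalities $1-1/v\le\log v\le v-1$ give
$$(|z|+|a|)^{-2}\le P(z,a)\le|z-a|^{-2}.\tag{3}$$

The function $\Lambda$ is not identically zero, and $|\Lambda|\le1$ in the right half-plane. The Blaschke factorization and the Herglotz representation [13, Chapter 11] yield
$$-\frac{\log|\Lambda(z)|}{\operatorname{Re}z}=c_\infty+\int P(z,a)\,d\sigma(a).$$
Here $c_\infty\ge0$, and $\sigma$ is a positive measure on the closed half-plane with $\int(1+|a|^2)^{-1}d\sigma<\infty$. Each interior zero $a$ contributes the mass $2\operatorname{Re}a$. Since $|\Lambda(z)|\le e^{-c_\infty\operatorname{Re}z}$, the Paley–Wiener theorem puts $\operatorname{supp}\mu$ in $(-\infty,-c_\infty]$. Thus $c_\infty=0$.

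Set $D(t)=\int(t+|a|)^{-2}d\sigma(a)$. Its stated properties are immediate, and (1) follows from (3). For (2), it suffices to prove
$$\int_t^{3t}\big(P(x,a)-(x+|a|)^{-2}\big)\,dx\le \frac{Ct^2}{(t+|a|)^{3}} .$$
By homogeneity, take $t=1$. There are three cases.

- If $|a|\ge6$, the integrand is at most $(|a|-x)^{-2}-(|a|+x)^{-2}\le C|a|^{-3}$.
- If $|a|<6$ and $a$ has distance at least $\frac12$ from $[1,3]$, the integrand is at most $4$.
- Otherwise $\operatorname{Re}a\ge\frac12$. The integrand is then at most $\log(9/|x-\operatorname{Re}a|)$, whose integral is uniformly bounded. ∎

**Lemma 10.** *Fix $0<r<\frac12$. Let $\chi$ be holomorphic in $|w|<2r$ and real on the real axis, with $\chi(0)=0$, $\chi'(0)=2$ and $|\chi''-1|\le\frac12$. Define the real-valued function*
$$G(\xi)=\frac1{2\pi i}\int_{-ir}^{ir}e^{N\chi(w)-\xi w}\,dw\qquad(\xi\in\mathbb R).$$
*If $N$ exceeds a bound depending only on $r$, then $-e^{-Nr^2/16}\le G(\xi)\le1$ for all $\xi$, and*
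$$G(\xi)\ge N^{-1}e^{-3(\xi-2N)^2/N}\qquad\text{for }|\xi-2N|\le rN/4 .$$

*Proof.* Replace $\chi(w)$ by $\chi(w)-2w$ and $\xi$ by $\xi-2N$, so that $\chi'(0)=0$. For real $|\theta|\le r/2$ and $|\lambda|\le r$, Taylor's formula gives
$$\operatorname{Re}\chi(\theta+i\lambda)\le\chi(\theta)-\lambda^2/4.\tag{4}$$
The case $\theta=0$ shows that $|G|\le1$.

Suppose that $\xi=N\chi'(\theta)$ with $|\theta|\le r/2$. Put $I=\theta\chi'(\theta)-\chi(\theta)$, so that $\theta^2/4\le I\le3\theta^2/4$. Move the path of integration to the polygon with vertices $-ir$, $\theta-ir$, $\theta+ir$, $ir$.

By convexity, $\chi(s)-s\chi'(\theta)\le0$ for $s$ between $0$ and $\theta$. So (4) bounds the modulus of the integrand on the horizontal pieces by $e^{-Nr^2/4}$. The vertical piece contributes
$$e^{-NI}\,(2\pi N\chi''(\theta))^{-1/2}\,(1+o(1)).$$
This follows by substituting $\lambda=u/\sqrt N$. The error is uniform in $\chi$ and $\theta$, because (4) supplies the majorant $e^{-u^2/4}$ and Cauchy's estimate bounds $\chi'''$ on the path in terms of $r$.

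Since $I\le3r^2/16$, the vertical piece dominates, and $G(\xi)\ge N^{-1}e^{-NI}$. As $|\chi'(\theta)|\ge|\theta|/2$, we have $I\le3\xi^2/N^2$, and every $|\xi|\le rN/4$ is covered.

If $\xi>N\chi'(r/2)$, use the polygon with $\theta=r/2$. If $\xi<N\chi'(-r/2)$, use the one with $\theta=-r/2$. In both cases, $|e^{-\xi w}|\le|e^{-N\chi'(\theta)w}|$ on the path and $I\ge r^2/16$. Hence $|G(\xi)|\le e^{-Nr^2/16}$. ∎

**Lemma 11.** *There are absolute constants $r,\eta,c_0\in(0,\frac12)$ with the following property. Let $R\ge1$, and let $V$ be a real polynomial with $V(0)=0$, $V'(0)=1$ and $|V'-1|\le\eta$ on the rectangle $|\operatorname{Re}w|\le R$, $|\operatorname{Im}w|\le1$. Put $U=\frac12(e^V+e^{3V})$. Then:*

1. *The function $\chi=\log U$ satisfies the hypotheses of Lemma 10.*
2. *For $w$ in the rectangle and $s=\operatorname{Re}w$, we have $|U(w)|\le e^{3.3s}$ if $s\ge1$, and $|U(w)|\le e^{0.9s}$ if $s\le-1$.*
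3. *For real $|s|\le1$, we have $|U(s\pm ir)|\le e^{-c_0}\max(e^{s/2},e^{4s})$.*

*Proof.* Start with $\eta\le1/20$. The bound $|V(w)-w|\le\eta|w|$ gives item 2.

On the unit disc, $|V|\le1.05<\pi/2$. So $\chi=2V+\log\cosh V$ is holomorphic there and bounded by an absolute constant. We have $\chi(0)=0$, $\chi'(0)=2$ and $\chi''(0)=1+2V''(0)\in[0.9,1.1]$. Cauchy's estimates now give item 1 with an absolute $r$.

For $V(w)=w$, item 3 holds with the factor $\max_{0\le u\le1}\frac12|1+ue^{2ir}|<1$ in place of $e^{-c_0}$. By uniform continuity, it holds in general once $\eta$ and $c_0$ are small enough. ∎

### A.2 Opposite Signs of Two Laplace Transforms

**Proposition 12.** *Let $\mu$ be a compactly supported finite signed measure with $\max\operatorname{supp}\mu=0$. Let $\psi$ be strictly increasing on an open interval containing the support, and in $C^\ell$ near $0$, with $\psi(0)=0$ and $\psi'(0)>0$. Suppose that, for some $\gamma>0$ and all large real $t$,*
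$$\int e^{ty}d\mu(y)\ge-e^{-\gamma t},\qquad\int e^{t\psi(y)}d\mu(y)\le e^{-\gamma t}.\tag{5}$$
*Then $T_0<\infty$, and $\big|\int e^{ty}d\mu\big|\le Cte^{-c\,\Omega(t)}$ for large $t$.*

*Proof.* Normalize $\psi'(0)=1$. Take $r,\eta,c_0$ from Lemma 11, and apply Lemma 8 with $\eta/3$ to obtain $\rho$ and $\psi_m$. Restricting $\mu$ to $[-\rho/4,0]$ changes both integrals by $O(e^{-ct})$. After decreasing $\gamma$, we may thus assume that $\mu$ lives on this interval and that $\|\mu\|\le1$. The conclusion is unaffected, since $\Omega(t)\le T_0t$.

Take $\Lambda,D,W$ from Lemma 9, and put
$$H(t)=tD(t)+\log t,\qquad h(t)=t^2|D'(t)|+1 .$$
For $t\ge e$, we have $h\le2H$, and $H(t)/t$ is nonincreasing. We claim that there is $B\ge e$ with
$$t\le B\,h(t)\,\ell_{\lceil BH(t)\rceil}\qquad\text{for all }t\ge B.\tag{6}$$

*Step 1: The claim implies the proposition.* By (6),
$$|D'(x)|+x^{-2}\ge\frac1{Bx\,\ell_{\lceil BH(x)\rceil}}\qquad(x\ge B).$$
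Integrate over $x\ge t$, using $H(x)\le xH(t)/t$. With $m=\lceil BH(t)\rceil$, this gives
$$D(t)+\frac1t\ge\frac1B\int_{BH(t)}^\infty\frac{du}{u\,\ell_{\lceil u\rceil}}\ge\frac{T_m}{B}.$$
Hence $T_0<\infty$ and $\Omega(t)\le m+tT_m\le3BH(t)$. By (1), $|\Lambda(t)|\le te^{-H(t)}\le te^{-\Omega(t)/(3B)}$.

*Step 2: Rescaling.* Suppose that the claim is false. Then there is a sequence of pairs $(B,t)$, both tending to infinity, with $t>Bh(t)\ell_m$ for $m=\lceil BH(t)\rceil$. All estimates below hold far enough along this sequence. Put
$$N=\lceil\sqrt B\,h(t)\rceil,\qquad\tau=N/t,\qquad\varepsilon=h(t)/N,\qquad d=D(t),\qquad R=\rho/(2\tau).$$
Then $N\to\infty$, while $\varepsilon$, $d$ and $\tau\ell_m$ tend to $0$. Moreover,
$$\varepsilon N\ge1,\qquad N=o(t),\qquad N+H(t)=o(m).\tag{7}$$

Let $\nu$ be the image of $\mu$ under $y\mapsto v=(y+d)/\tau$. It is supported in $[-R/2,R/100]$, and its transform is
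$$\tilde\Lambda(\zeta)=\int e^{\zeta v}d\nu(v)=e^{d\zeta/\tau}\Lambda(\zeta/\tau).$$
We need three estimates for $\tilde\Lambda$.

First, convexity gives $D(t)-D(|z|)\le|D'(t)|\,|z|$. So (1) implies
$$\log|\tilde\Lambda(\zeta)|\le\varepsilon\,|\zeta|\operatorname{Re}\zeta/N\qquad(\operatorname{Re}\zeta>0).\tag{8}$$

Second, (5) and (7) give
$$\tilde\Lambda(\xi)\ge-e^{-\gamma t/4}\ge-e^{-N}\qquad\text{for real }\xi\ge N/2.\tag{9}$$

Third, let $\xi\in[N,3N]$ and $x=\xi/\tau\in[t,3t]$. Then
$$-\log|\tilde\Lambda(\xi)|=x\big(W(x)+D(x)-d\big)\le3tW(x).$$
By (2), the right side has integral at most $C\varepsilon N^2$ with respect to $\xi$. It can therefore exceed $\sqrt\varepsilon N$ only on a set of measure at most $C\sqrt\varepsilon N$. In view of (7) and (9), there is a set $Z$ of measure at least $1$ on which
$$|\xi-2N|\le\varepsilon^{1/3}N\qquad\text{and}\qquad\tilde\Lambda(\xi)\ge e^{-\sqrt\varepsilon N}.\tag{10}$$

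*Step 3: The test function has a negligible or negative integral.* Define
$$V(w)=\frac{\psi_m(\tau w-d)-\psi_m(-d)}{\tau\,\psi_m'(-d)},\qquad g=\Big(\frac{e^V+e^{3V}}2\Big)^N .$$
Since $d\to0$ and $\tau\ell_m\to0$, Lemma 8 shows that $V$ satisfies the hypotheses of Lemma 11. By the binomial theorem, $g(v)$ is a convex combination of functions $e^{t'(\psi_m(y)-\psi_m(-d))}$ with $t'\in[t/2,4t]$.

On the support of $\mu$, both $\psi$ and $\psi_m$ are nonpositive, so $|e^{t'\psi_m}-e^{t'\psi}|\le4te^{-m}$. Also $|\psi_m(-d)|\le2d$. The second inequality in (5), together with (7), gives
$$\int g\,d\nu\le e^{8td}\big(e^{-\gamma t/2}+4te^{-m}\big)\le e^{-N}.\tag{11}$$

*Step 4: The same integral in terms of $\tilde\Lambda$.* Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}w|\le R$, $|\operatorname{Im}w|\le r$. Let $\Gamma_-$ and $\Gamma_+$ be its left and right halves. Put
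$$K_\xi(w)=\int\frac{e^{\xi(v-w)}}{w-v}\,d\nu(v).$$
Cauchy's formula and differentiation in $\xi$ give
$$\int g\,d\nu=\frac1{2\pi i}\int_\Gamma gK_{N/2}\,dw,\qquad K_{N/2}(w)-K_{4N}(w)=\int_{N/2}^{4N}\tilde\Lambda(\xi)e^{-\xi w}d\xi .$$
Insert the second identity on $\Gamma_+$. The function $g(w)e^{-\xi w}$ is entire, so its integral over $\Gamma_+$ equals its integral over the segment from $-ir$ to $ir$. With $G$ from Lemma 10, applied to the function $\chi$ of Lemma 11, we obtain
$$\int g\,d\nu=\int_{N/2}^{4N}\tilde\Lambda(\xi)G(\xi)\,d\xi+\frac1{2\pi i}\int_{\Gamma_-}gK_{N/2}\,dw+\frac1{2\pi i}\int_{\Gamma_+}gK_{4N}\,dw.\tag{12}$$

We show that the last two terms are $O(e^{-cN})$. For $w=s\pm ir$, Fubini's theorem gives
$$K_\xi(w)=\int_\xi^{\xi\mp i\infty}\tilde\Lambda(\zeta)e^{-\zeta w}d\zeta .$$
For $\xi\in\{N/2,4N\}$, estimate (8) therefore yields
$$|K_\xi(s\pm ir)|\le e^{-\xi s}\int_0^\infty e^{4\varepsilon(4N+\lambda)-r\lambda}d\lambda\le Ce^{16\varepsilon N-\xi s}.$$
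By Lemma 11, the integrands on the horizontal sides have modulus at most $Ce^{16\varepsilon N-c_0N}$ for $|s|\le1$, and at most $Ce^{16\varepsilon N-0.4N|s|}$ for $|s|\ge1$. These sides contribute $O(e^{-cN})$.

On the vertical sides, we use $\|\nu\|\le1$ and the location of the support of $\nu$. On the right side, $|gK_{4N}|\le e^{3.3NR-3.96NR}$. On the left side, $|gK_{N/2}|\le e^{-0.9NR+0.505NR}$. These sides also contribute $O(e^{-cN})$.

*Step 5: The contradiction.* On $[N/2,4N]$, estimates (8) and (9) give $-e^{-N}\le\tilde\Lambda\le e^{16\varepsilon N}$. Lemma 10 then shows that $\tilde\Lambda G\ge-e^{-cN}$ on this interval. On $Z$, Lemma 10 and (10) give
$$\tilde\Lambda G\ge N^{-1}\exp\big(-\sqrt\varepsilon N-3\varepsilon^{2/3}N\big)=e^{-o(N)}.$$
So (12) implies $\int g\,d\nu\ge e^{-o(N)}$. This contradicts (11) and proves (6). ∎

### A.3 From Moments to Laplace Transforms

*Proof of Theorem 3.* Let $b$ be the top loss. Let $\mu$ be the image of $\operatorname{law}(L_2)-\operatorname{law}(L_1)$ under $x\mapsto y=x/b-1$, and put $\Phi(y)=\varphi(b+by)/\varphi(b)$. Write $M_k=M_k(L_1,L_2)$. The reversal provides $k_0$ such that
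$$M_k=\int(1+y)^kd\mu\ge0\qquad\text{and}\qquad\int\Phi^kd\mu\le0\qquad(k\ge k_0).$$

Let $q\ge1$ be the order of the first nonvanishing derivative of $\varphi$ at $b$. Then $1-\Phi(y)=(-y)^qf(y)$ with $f(0)>0$. The integral form of Taylor's remainder shows that $f\in C^\ell$ near $0$.

The same holds for $f^{1/q}$. Indeed, for $y$ near $0$, let $P$ be the Taylor polynomial of $f$ of order $m$ at $y$. Its coefficient of order $j\ge1$ has modulus at most $(C\ell_m)^j$. Hence $|P-f(y)|\le f(y)/2$ on the disc of radius $c/\ell_m$ around $y$. Cauchy's estimate for $P^{1/q}$ gives $|(f^{1/q})^{(m)}(y)|\le Cm!\,(\ell_m/c)^m$.

Put $\psi(y)=yf(y)^{1/q}$ for $y\le0$ and for small $y>0$. This function is strictly increasing, and $\psi'(0)>0$. For $y\le0$, we have
$$1+\psi=S(\Phi),\qquad\text{where }S(u)=1-(1-u)^{1/q}.$$
The power series of $S$ has nonnegative coefficients with sum $1$ and no constant term; it is the generating function of the Sibuya distribution. So $(1+\psi)^n$ is a uniformly convergent nonnegative combination of powers $\Phi^k$ with $k\ge n$. It follows that $\int(1+\psi)^nd\mu\le0$ for $n\ge k_0$.

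Now expand
$$\int e^{ty}d\mu=e^{-t}\sum_{n\ge0}\frac{t^n}{n!}M_n,\qquad\int e^{t\psi}d\mu=e^{-t}\sum_{n\ge0}\frac{t^n}{n!}\int(1+\psi)^nd\mu .$$
The terms with $n<k_0$ contribute $O(t^{k_0}e^{-t})$, so (5) holds. Proposition 12 gives $T_0<\infty$.

Finally, take $t=k$ in the first series and keep only the term $n=k$ among those with $n\ge k_0$. By Stirling's formula and Proposition 12,
$$cM_k/\sqrt k\le Cke^{-c\,\Omega(k)}+Ck^{k_0}e^{-k}.$$
Since $\Omega(k)\le T_0k$, the asserted bound follows after decreasing $c$. ∎

## Appendix B: Proof of Theorem 4

A finite difference of high order has nonnegative but tiny moments. A small wave in the scale, placed in opposite phase to its atoms, makes these moments negative up to a certain order. We chain such blocks so that each one takes over before its predecessor stops working.

### B.1 The Rescaling

Put $m_j=2^j$ and
$$\tau_j=\sup_{p\ge1}\frac{e^{-m_j/(4p)}}{\ell_p}.$$
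This sequence is nonincreasing, and
$$\tau_j^{-p}\le\ell_p^{\,p}\,e^{m_j/4}\qquad(p\ge1).\tag{13}$$
Splitting the range of $p$ dyadically gives
$$\tau_j\le\frac1{\ell_{2^j}}+\sum_{0\le i<j}\frac{e^{-2^{j-i}/8}}{\ell_{2^i}} .$$
By Cauchy condensation, $T_0<\infty$ implies $\sum_i1/\ell_{2^i}<\infty$. Hence $\sum_j\tau_j<\infty$.

Fix $Q=e^{10}$ and $A=400Q$. Define
$$S_j=\sum_{i\ge j}\tau_i,\qquad x_j=2-S_j,\qquad w_j=\frac{\tau_j}A,\qquad h_j=\frac{w_j}{m_j},\qquad K_j=\frac{m_j}{2Qw_j}.$$
The numbers $K_j$ increase to infinity. From now on, all block indices are at least $j_0$, where $j_0$ is sufficiently large. In particular, $x_j\ge\frac32$. Let
$$\beta_j(z)=-e^{-m_j(1+u^2)}\cos(\pi m_ju),\quad\text{where }u=\frac{z-x_j}{w_j},\qquad\varphi(x)=x+\sum_j\beta_j(x).$$
Each $\beta_j$ is entire, and
$$|\beta_j(z)|\le\exp\Big(m_j\big(-1-(\operatorname{Re}u)^2+(\operatorname{Im}u)^2+\pi|\operatorname{Im}u|\big)\Big).\tag{14}$$
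For $|\operatorname{Im}u|\le1/10$, this is at most $e^{-m_j/2}$. Cauchy's estimate and (13) give
$$|\beta_j^{(p)}|\le(10Ap\ell_p)^pe^{-m_j/4}\qquad\text{on }\mathbb R,\text{ for }p\ge1 .$$
Thus $\varphi\in C^\ell$. For large $j_0$, we have $\sum_j|\beta_j|\le\frac14$ and $|\varphi'-1|\le\frac12$ on $\mathbb R$. So $\varphi$ is a rescaling on $(\frac12,\infty)$.

### B.2 A Single Block

Fix $j$, and abbreviate $m=m_j$, $w=w_j$, $h=h_j$. Take a probability measure on $[0,h/4]$. In the discrete case, it is the point mass at $0$. In the smooth case, its density is a scaled copy of one fixed $C^\infty$ bump. Let $\kappa_{j,n}$ be its translate by $x_j+nh$, and put
$$\nu_j=2^{-m}\sum_{n=0}^m(-1)^n\binom mn\kappa_{j,n},\qquad\mu_j=\nu_j+e^{-10m}\kappa_{j,0}.$$
Both measures live on $I_j=[x_j,x_j+2w]$, and $\|\nu_j\|=1$. Since $m$ is even, the mean value theorem for finite differences gives, for smooth real $f$,
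$$\int f\,d\nu_j=(h/2)^mf^{(m)}(x)\qquad\text{for some }x\in I_j.\tag{15}$$
In particular, $\nu_j$ has total mass zero and nonnegative moments.

**Lemma 13.** *For integers $1\le k\le K_j$, we have $\int\varphi^kd\mu_j\le-e^{-6m_j}\varphi(x_j)^k$.*

*Proof.* Let $\varphi_j(z)=z+\sum_{i<j}\beta_i(z)$ and $y=\varphi_j(x_j)\in[1,3]$.

For $i<j$, we have $x_j-x_i\ge Aw_i$ and $w\le w_i$. By (14), $|\beta_i|\le e^{-m_i}$ on the disc of radius $(Q+1)w_i$ around $x_j$. Cauchy's estimate and (13) then give $|\beta_i'|\le A\ell_1e^{-3m_i/4}$ on the disc $|z-x_j|\le Qw$. For large $j_0$, it follows that $|\varphi_j'|\le2$ on this disc, and hence
$$|\varphi_j|^k\le(y+2Qw)^k\le e^my^k$$
there. By (15) and Cauchy's estimate,
$$\Big|\int\varphi_j^k\,d\nu_j\Big|\le\frac{(h/2)^m\,m!}{((Q-2)w)^m}\,e^my^k\le e^{-9m}y^k.\tag{16}$$

On the support of $\kappa_{j,n}$, we have $(-1)^n\cos(\pi mu)\ge1/\sqrt2$ and $u^2\le2$. For $i>j$, the interval $I_j$ has distance at least $(A-2)w_i$ from $x_i$, so (14) gives $|\beta_i|\le e^{-5m_i}$ on $I_j$. Therefore
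$$(-1)^n(\varphi-\varphi_j)\le-\tfrac12e^{-3m}\qquad\text{on }\operatorname{supp}\kappa_{j,n}.$$
By (13), we also have $|\varphi-\varphi_j|\le2e^{-m}\le w$. Thus both $\varphi$ and $\varphi_j$ map $I_j$ into $[y-5w,y+5w]$. For $k\le K_j$, we have $(y-5w)^{k-1}\ge\frac13e^{-m}y^k$. The mean value theorem now gives
$$\int(\varphi^k-\varphi_j^k)\,d\nu_j\le-\tfrac16e^{-4m}y^k.\tag{17}$$

Finally, $\varphi^k\le e^my^k$ on $I_j$, so the term $e^{-10m}\kappa_{j,0}$ contributes at most $e^{-9m}y^k$. Together with (16) and (17), this yields
$$\int\varphi^kd\mu_j\le-e^{-5m}y^k\le-e^{-6m}\varphi(x_j)^k.\qquad∎$$

### B.3 Assembling the Losses

Let $\kappa$ be a probability measure on $[\frac98,\frac54]$. It is a point mass in the discrete case and has a $C^\infty$ density in the smooth case. Put
$$\mu=\sum_je^{-m_j}\mu_j-\Big(\sum_je^{-11m_j}\Big)\kappa .$$
This measure has total mass zero, and $\max\operatorname{supp}\mu=2$.

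*The original scale.* By (15), for every $k\ge1$ and every block index $i$,
$$\int x^kd\mu\ge\sum_je^{-11m_j}\big(x_j^k-(5/4)^k\big)\ge\tfrac16e^{-11m_i}x_i^k>0.\tag{18}$$

*The new scale.* Given $k\ge1$, let $j\ge j_0$ be the least index with $k\le K_j$. Lemma 13 applies to all blocks with index at least $j$. The multiple of $\kappa$ also contributes negatively.

If $j>j_0$, the earlier weighted blocks have total variation at most $1$. They lie to the left of $x_j-\tau_{j-1}/2$, where $\varphi\le\varphi(x_j)e^{-\tau_{j-1}/12}$. Since $k>K_{j-1}=100m_j/\tau_{j-1}$, they contribute at most $e^{-8m_j}\varphi(x_j)^k$. The weighted block $j$ contributes at most $-e^{-7m_j}\varphi(x_j)^k$ and absorbs this amount. Hence
$$\int\varphi^kd\mu\le-\tfrac12e^{-7m_i}\varphi(x_i)^k<0\qquad\text{for every }i\text{ with }K_i\ge k.\tag{19}$$

*Probability distributions.* In the discrete case, let $L_2$ and $L_1$ have the normalized positive and negative parts of $\mu$ as their distributions.

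In the smooth case, the $p$-th derivative of the density of $\mu_j$ is bounded by $C_ph_j^{-p-1}$. By (13), this is at most $C_p'm_j^{p+1}e^{m_j/4}$. The weights $e^{-m_j}$ therefore give $\mu$ a $C^\infty$ density $f$. Choose a $C^\infty$ probability density $f_1$ that is supported in $[1,3]$ and positive on $[\frac98,2]$. Let $L_1$ have density $f_1$, and let $L_2$ have density $f_1+\delta f$ for a small $\delta>0$.

In both cases, $\operatorname{law}(L_2)-\operatorname{law}(L_1)$ is a positive multiple of $\mu$. So (18) and (19) prove the moment inequalities of Theorem 4.

*The margins.* Suppose that $\ell$ is doubling. Then $\ell_m/\ell_p\le C(m/p)^C$ for $p\le m$, which implies $\tau_j\le C/\ell_{m_j}$. Since
$$\sum_{m_j/2<p\le m_j}\frac1{p\ell_p}\ge\frac1{2\ell_{m_j}},$$
there is $C_1\ge2$ with $S_i\le C_1T_{m_i/2}$ for all $i$.

For large $k$, choose $i\ge j_0$ with $C_1\Omega(k)\le m_i<2C_1\Omega(k)$. The index $m$ that attains $\Omega(k)=m+kT_m$ is at most $m_i/2$. Therefore
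$$kS_i\le C_1kT_m\le m_i .$$
In particular, $k\le m_i/\tau_i\le K_i$, so (19) applies to this $i$. Moreover,
$$x_i^k\ge2^ke^{-kS_i}\ge2^ke^{-m_i},\qquad\varphi(x_i)^k\ge\varphi(2)^ke^{-2kS_i}\ge\varphi(2)^ke^{-2m_i}.$$
The top losses on the two scales are $2$ and $\varphi(2)$. By (18) and (19), both margins are at least $ce^{-12m_i}\ge e^{-C\Omega(k)}$. ∎
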